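\documentclass[letterpaper,12pt]{article}
\usepackage{natbib} \bibpunct{(}{)}{;}{a}{}{,}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dbar}{\bar{d}}
\newcommand{\obar}{\bar{o}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\Vv}{\hat{V}_{\mathrm{vertex}}}
\newcommand{\Ve}{\hat{V}_{\mathrm{edge}}}
\newcommand{\inlaw}{\xrightarrow{\mathcal{L}}}
\newcommand{\inprob}{\xrightarrow{P}}

\begin{document}

\title{Bootstrapping Average Path Length in Latent Space Networks with Bounded Expected Degree}
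\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average shortest path length is among the most widely reported network summaries, but little is known about its sampling distribution. We determine this distribution for latent space networks with bounded expected degree, where the graph is disconnected and the model cannot in general be estimated. We assume that the model is supercritical and that its link function is within constant factors of a bounded rank-one kernel. The average distance between connected vertices is then asymptotically normal, with standard deviation of order $(\log n)/\sqrt{n}$. The variance is explicit and contains a factor that is periodic in $\log n$. To our knowledge, this is new even for Erd\H{o}s--R\'enyi graphs. We use it to obtain asymptotically exact confidence intervals from one network in two ways. The first subtracts an edge jackknife from the vertex jackknife, which is inconsistent by itself, and needs no fitted model or tuning parameter. The second draws whole networks from any model in the class that reproduces the observed counts of small trees.
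\end{abstract}

\section{Introduction} \label{sec:intro}

Since the work of \citet{WatStr1998}, descriptions of networks have routinely included the mean number of steps between two vertices. This number seldom comes with a standard error. The theory of network resampling is by now well developed for subgraph counts \citep{BhaBic2015,GreSha2022,ZhaXia2022}, but it says much less about global quantities. Subsampling presupposes a limit theorem for the statistic at hand \citep{LunSar2023}, and the general guarantee for the network jackknife is that it is conservative on average \citep{LinLunSar2020}.

\citet{LevLev2019} proposed to handle such quantities by estimating the latent positions of the vertices and generating whole networks from the estimates. Average shortest path length was their main example. They proved that the replicates converge in a Wasserstein distance, and they pointed out that this does not imply that the bootstrap is consistent for any given statistic. Their intervals for path length overcovered in simulations, and they asked for a correction that uses the structure of the network. Their method also needs accurate estimates of the latent positions, and hence growing degrees.

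In this paper, we solve the inference problem for average path length when the expected degrees stay bounded as the number of vertices $n$ grows. This is the usual setting for the small-world phenomenon, in which distances are of order $\log n$. It is also a setting in which the model cannot in general be learned: a two-block model can be contiguous to an Erd\H{o}s--R\'enyi graph \citep{MosNeeSly2015}. We work with supercritical models whose link function is comparable to a bounded rank-one kernel (Assumption~\ref{assum:main}). For these, we prove a central limit theorem for the average path length (Theorem~\ref{thm:clt}), give a consistent correction of the jackknife (Theorem~\ref{thm:jack}), and give a consistent whole-network bootstrap (Theorem~\ref{thm:boot}).

The closest earlier results concern the distance between two randomly chosen vertices. Its first-order behavior was found by \citet{ChuLu2002} and \citet{BolJanRio2007}. Its fluctuations are of order one, and they were described through branching process limits by \citet{HofHooVan2005}, \citet{EskHofHoo2008} and \citet{BarRei2011}. Those fluctuations cancel in the average over all pairs, so these results do not reach the much smaller scale needed for a confidence interval. Central limit theorems at bounded degree are known for functionals with a local approximation property \citep{Cao2021,StuWem2024} and for component statistics \citep{BhaBudSak2024,MaSun2026}. We are aware of no central limit theorem, or determination of the order of the variance, for the average distance in this regime.

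\subsection{Path lengths and path counts}

Suppose that neighborhoods in the model grow by a factor $\lambda>1$ per step, so that typical distances are near $\log n/\log\lambda$. The growth rate of the realized graph differs from $\lambda$ by about $n^{-1/2}$. This error is compounded along every shortest path, which suggests that the average distance fluctuates on the scale $(\log n)/\sqrt n$. The realized growth rate can also be read from the number of paths of a large fixed length. We will prove that the centered average distance is asymptotically a multiple of this centered subgraph count.

The proof compares the effects of deleting one vertex on the two statistics. A vertex lies on the shortest paths of about $n\log n$ pairs, most of them far from it. We show that its total effect is nonetheless determined, to first order, by its own neighborhood. The main difficulty comes from pairs at an unusually large distance, for which bounds based on counting paths diverge. We control these pairs through a deterministic bound on the number of vertices that have a given vertex among their nearest neighbors.

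\subsection{Deleting vertices and deleting edges}

The variance of a path count is a sum over overlapping pairs of paths. The vertex jackknife counts each pair once for every shared vertex. At bounded degree, pairs that share several vertices contribute at leading order, and so the vertex jackknife is too large. An edge jackknife counts each pair once for every shared edge. The overlap is almost always a single path, which has one more vertex than it has edges. The difference of the two jackknives therefore counts each pair once. This is related to the second-order jackknife correction of \citet{EfrSte1981}, which \citet{MatOts2021} adapted to sparse networks.

Section~\ref{sec:prelim} sets out the model. Section~\ref{sec:clt} presents the limit theorem, and Section~\ref{sec:resample} presents the two resampling methods. Section~\ref{sec:conclusion} discusses open questions. Proofs are in the appendices.

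\section{Background and Preliminaries} \label{sec:prelim}

\subsection{Notation}

For a graph $G$, let $d(u,v)$ be the graph distance. Let $B_k(u)$ and $S_k(u)$ be the sets of vertices at distance at most $k$ and exactly $k$ from $u$. Let $\calP(G)$ be the set of ordered pairs of distinct vertices in a common component. The average shortest path length is
\begin{equation*}
\dbar=\dbar(G)=\frac{1}{|\calP(G)|}\sum_{(u,v)\in\calP(G)}d(u,v),
\end{equation*}
with $\dbar=0$ if $G$ has no edges. Paths are self-avoiding and have a direction, and $N_r(G)$ is the number of paths with $r$ edges. We write $G-z$ and $G-e$ for $G$ with a vertex or an edge deleted. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The positive constants $c,C$ depend only on the constants in Assumption~\ref{assum:main} and on any subscripts, and they may change between occurrences.

\subsection{Sparse Latent Space Models}

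\begin{definition}
A model consists of a probability distribution $F$ on a space $\mathcal X$ and a symmetric measurable kernel $\kappa\ge0$ on $\mathcal X^2$. The graph $G$ on $\{1,\dots,n\}$ is generated by drawing $X_1,\dots,X_n$ independently from $F$ and then joining each pair $u\ne v$ independently with probability $P_{uv}=\kappa(X_u,X_v)/n$.
\end{definition}

Let $T$ be the integral operator with kernel $\kappa$ on $L^2(F)$, and let $\lambda=\|T\|$. Fix constants $0<\kappa_-\le\kappa_+<\infty$ and $\lambda_0>1$, and take $n\ge2\kappa_+$.

\begin{assumption} \label{assum:main}
We have $\lambda\ge\lambda_0$, and there is a measurable $w:\mathcal X\to(0,1]$ such that
\begin{equation*}
\kappa_-\,w(x)w(y)\le\kappa(x,y)\le\kappa_+\,w(x)w(y)\quad\text{for all }x,y\in\mathcal X.
\end{equation*}
\end{assumption}

Let $\calK$ be the class of these models. No smoothness or finite rank is required. The kernel condition holds for every graphon bounded away from zero and infinity. It also holds for block models with positive entries and bounded degree corrections, and for one-dimensional random dot product graphs with positions in $(0,1]$.

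All limits below are uniform over $\calK$, that is, they hold along every sequence of models in $\calK$. We write $\obar(1)$ for a quantity that vanishes, uniformly over $\calK$, when first $n\to\infty$ and then $r\to\infty$.

Let $\phi=T\phi/\lambda$ be the positive eigenfunction with $\int\phi^2dF=1$, and put
\begin{equation*}
\mu=\int\phi\,dF,\qquad \ell=\frac{\log n}{\log\lambda}.
\end{equation*}
The eigenvalue equation gives $cw\le\phi\le Cw$, and hence $\mu\ge c$. The Markov kernel $\kappa(x,y)\phi(y)F(dy)/(\lambda\phi(x))$ has a density between $c$ and $C$ with respect to its stationary law $\phi^2dF$. By Doeblin's theorem, the kernel $\kappa_k$ of $T^k$ therefore satisfies
\begin{equation} \label{eq:mix}
c\le\frac{\kappa_k(x,y)}{\lambda^k\phi(x)\phi(y)}=1+O(e^{-ck}),\qquad k\ge1,
\end{equation}
uniformly in $x$ and $y$.

\subsection{The Local Branching Process}

Consider a branching process whose root has a type drawn from $F$. The children of an individual of type $x$ form a Poisson process with intensity $\kappa(x,y)F(dy)$. For fixed $R$, the balls of radius $R$ around finitely many vertices of $G$, with their latent positions, can be coupled to equal the first $R$ generations of independent copies of this process with probability $1-o(1)$. We call this the \emph{local coupling}. It is uniform over $\calK$, because both objects arise by the same thinning from the constant kernel $\kappa_+$.

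Let $W_k$ be $\lambda^{-k}$ times the sum of $\phi$ over the types in generation $k$. This is a martingale with mean $\mu$, and its $k$th increment has variance at most $C\lambda^{-k}$. It thus has a limit $W$ with $\|W_k-W\|_2\le C\lambda^{-k/2}$. Let $\zeta$ be the survival probability. As functions of the root type, the probabilities of survival and of $\{W>0\}$ both solve $f=1-e^{-Tf}$. For an irreducible kernel this equation has at most one nonzero solution \citep[Sections 5 and 6]{BolJanRio2007}. Hence $\Pr[W>0]=\zeta$.

\section{Fluctuations of Average Shortest Path Length} \label{sec:clt}

The variance of $\dbar$ has two ingredients. The first measures the variability of the realized growth rate:
\begin{equation*}
\eta=I_0-1+2\sum_{t\ge1}I_t,\qquad\text{where}\quad I_t=\lambda^{-2t}\langle\phi^2,T^t\phi^2\rangle_{L^2(F)}.
\end{equation*}
The second measures the sensitivity of distances to that rate. Let $W'$ be an independent copy of $W$, let $h(x)=xe^{-x}$, and put
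\begin{equation*}
\theta_m=\frac{\lambda^{m+1}}{(\lambda-1)n},\qquad h_m=\E h(\theta_mWW'),\qquad \beta_n=\frac1{\zeta^2}\sum_{m\in\mathbb Z}h_m.
\end{equation*}
We have $I_0\ge1$, and Equation~\eqref{eq:mix} gives $c\lambda^{-t}\le I_t\le C\lambda^{-t}$. Also $c\le\sum_mh(\lambda^mx)\le C$ for all $x>0$. Thus $\eta$ and $\beta_n$ both lie between $c$ and $C$.

\begin{theorem} \label{thm:clt}
Under Assumption~\ref{assum:main}, let $\sigma_n^2=\eta\beta_n^2\ell^2/n$. Then
\begin{equation*}
\frac{\Var\dbar}{\sigma_n^2}\to1\qquad\text{and}\qquad\frac{\dbar-\E\dbar}{\sigma_n}\inlaw\mathcal N(0,1).
\end{equation*}
\end{theorem}

\begin{example}[Erd\H{o}s--R\'enyi Graphs]
If $\kappa\equiv\lambda>1$, then $I_t=\lambda^{-t}$, and
\begin{equation*}
\sigma_n^2=\frac{2\beta_n^2}{(\lambda-1)\log^2\lambda}\cdot\frac{\log^2n}{n}.
\end{equation*}
\end{example}

\begin{example}[Random Dot Product Graphs]
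If $\kappa(x,y)=\alpha xy$ on $(0,1]$, then $\lambda=\alpha\E X_1^2$, and for $\lambda>1$,
\begin{equation*}
\eta=\frac{\E X_1^4}{(\E X_1^2)^2}-1+\frac{2}{\lambda-1}\cdot\frac{(\E X_1^3)^2}{(\E X_1^2)^3}.
\end{equation*}
For the $\operatorname{Beta}(2,3)$ positions used by \citet{LevLev2019}, this equals $11/14+160/(49(\lambda-1))$.
\end{example}

\begin{remark}[The variance can oscillate]
The factor $\beta_n$ is a continuous function of $\ell$ with period one. Put $\omega=2\pi k/\log\lambda$. Since $\int_0^\infty h(x)x^{i\omega-1}dx=\Gamma(1+i\omega)$, the $k$th Fourier coefficient of this function has modulus
\begin{equation*}
\frac{|\Gamma(1+i\omega)|}{\log\lambda}\,\bigl|\E[W^{i\omega}\mid W>0]\bigr|^2.
\end{equation*}
Its mean over a period is therefore $1/\log\lambda$. In the Erd\H{o}s--R\'enyi case, $W$ has mean $1$ and variance $1/(\lambda-1)$, so the first coefficient is nonzero for all large $\lambda$. For these models, $n\Var\dbar/\log^2n$ has no limit.
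\end{remark}

Theorem~\ref{thm:clt} and the results of the next section rest on the following comparison between $\dbar$ and a path count. For any graph $H$, define
\begin{equation*}
g_r(H)=\frac{N_r(H)}{rn\mu^2\lambda^r},\qquad \calR_r(H)=\dbar(H)+\beta_n\ell\,g_r(H).
\end{equation*}
The normalizing constants here are those of $G$, whatever the size of $H$.

\begin{theorem} \label{thm:influence}
Under Assumption~\ref{assum:main}, for each vertex $z$ and each fixed $1\le p<\infty$,
\begin{equation*}
\frac n\ell\,\bigl\|\calR_r(G)-\calR_r(G-z)\bigr\|_p=\obar(1).
\end{equation*}
Consequently, $\Var\calR_r(G)=\obar(1)\,\sigma_n^2$.
\end{theorem}

Theorem~\ref{thm:influence} is proved in Appendix~\ref{apx:influence}, and Theorem~\ref{thm:clt} in Appendix~\ref{apx:clt}.

\section{Resampling Sparse Networks} \label{sec:resample}

We now construct confidence intervals for $\E\dbar$. We first note why the spectral bootstrap cannot be used in this regime.

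\begin{remark}[Spectral replicates lose almost all edges]
Let $A$ be the adjacency matrix, and let $(\lambda_i,\psi_i)$, $i\le k$, be its $k$ eigenpairs of largest magnitude, with $k$ fixed and $\psi_i$ of unit length. By the local coupling, $G$ has many components that are stars of any given size. Hence $\min_{i\le k}|\lambda_i|\to\infty$ in probability. The eigenvalue equation gives $|\lambda_i|\sum_u|\psi_i(u)|\le\|A\mathbf 1\|=O_P(\sqrt n)$. The absolute entries of the rank-$k$ approximation of $A$ thus sum to $o_P(n)$. A network resampled from the spectral embedding has $o_P(n)$ edges, while $G$ has order $n$.
\end{remark}

\subsection{A Corrected Jackknife}

For a graph statistic $f$, define
\begin{equation*}
\Vv(f)=\sum_{z}\Bigl(f(G-z)-\frac1n\sum_{u}f(G-u)\Bigr)^2,\qquad
\Ve(f)=\sum_{e\in G}\bigl(f(G-e)-f(G)\bigr)^2.
\end{equation*}
The first is the network jackknife studied by \citet{LinLunSar2020}. Our estimate of $\Var\dbar$ is
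\begin{equation*}
\hat\sigma_n^2=\max\bigl\{\Vv(\dbar)-\Ve(\dbar),\,0\bigr\}.
\end{equation*}

\begin{theorem} \label{thm:jack}
Under Assumption~\ref{assum:main}, let $\eta'=2\sum_{t\ge1}tI_t$. Then
\begin{equation*}
\frac{\Vv(\dbar)}{\sigma_n^2}=1+\frac{\eta'}{\eta}+o_P(1),\qquad
\frac{\Ve(\dbar)}{\sigma_n^2}=\frac{\eta'}{\eta}+o_P(1).
\end{equation*}
Hence $\hat\sigma_n^2/\Var\dbar\inprob1$ and $(\dbar-\E\dbar)/\hat\sigma_n\inlaw\mathcal N(0,1)$.
\end{theorem}

The proof is in Appendix~\ref{apx:clt}. The normal interval based on $\hat\sigma_n$ thus has asymptotically exact coverage, and it tracks the oscillating factor $\beta_n$ automatically. It uses no knowledge of the constants in Assumption~\ref{assum:main}. Breadth-first search computes it in $O_P(n^3)$ operations.

Since $\eta'\ge c$, the uncorrected jackknife is inconsistent for every model in $\calK$. For Erd\H{o}s--R\'enyi graphs it overstates the variance by the factor $(2\lambda-1)/(\lambda-1)$, which always exceeds two.

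\subsection{Generating Network Bootstrap Samples}

A whole-network bootstrap does not require a consistent estimate of the model. It is enough to fit tree densities, as in the method of moments of \citet{BicCheLev2011}. For a tree $H$, let
\begin{equation*}
t(H;F,\kappa)=\int\prod_{\{i,j\}\in E(H)}\kappa(x_i,x_j)\prod_{i\in V(H)}F(dx_i),
\end{equation*}
and let $\hat t(H)$ be $n^{-1}$ times the number of injective homomorphisms from $H$ to $G$.

\begin{definition}
A model $(\hat F,\hat\kappa)$ \emph{fits} $G$ if $|t(H;\hat F,\hat\kappa)-\hat t(H)|\le n^{-1/3}$ for every tree $H$ with at most $\sqrt{\log n}$ vertices.
\end{definition}

\begin{theorem} \label{thm:boot}
Under Assumption~\ref{assum:main}, there is an estimator $(\hat F,\hat\kappa)$ with values in $\calK$ that fits $G$ with probability tending to one. Take any such estimator, generate $G^*$ on $n$ vertices from it, and let $\dbar^*=\dbar(G^*)$. Then
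\begin{equation*}
\sup_{x}\Bigl|\Pr\bigl[\dbar^*-\E[\dbar^*\mid G]\le x\bigm|G\bigr]-\Pr\bigl[\dbar-\E\dbar\le x\bigr]\Bigr|\inprob0.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{apx:boot}. Note that the replicates are centered at their own mean. Unlike the jackknife, this method uses the constants that define $\calK$, and we do not give an efficient algorithm for the fit.

\section{Discussion and Conclusion} \label{sec:conclusion}

We have shown that, under Assumption~\ref{assum:main}, the average shortest path length fluctuates like a count of long paths. This yields its limit distribution and two consistent resampling methods, neither of which estimates the latent positions.

Several questions remain. Our constants deteriorate as $\lambda_0$ approaches one, and we do not treat heavy-tailed degrees. The formula for $\eta$ suggests that the scale changes when $\phi$ has no fourth moment. The models considered here also have few short cycles. In a network with many triangles the overlap of two paths need not be connected, so the jackknife would need a different correction. Finally, our results give no rate of convergence. Some of the terms we discard are smaller than the main term by only a power of $\log n$, and the accuracy of the intervals at moderate $n$ remains to be studied.

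\begin{thebibliography}{99}
\small
\bibitem[Barbour and Reinert(2011)]{BarRei2011} A.~D. Barbour and G.~Reinert. The shortest distance in random multi-type intersection graphs. \emph{Random Structures Algorithms}, 39, 2011.
\bibitem[Bhamidi et~al.(2024)]{BhaBudSak2024} S.~Bhamidi, A.~Budhiraja and A.~Sakanaveeti. Functional central limit theorems for microscopic and macroscopic functionals of inhomogeneous random graphs. arXiv:2412.13672, 2024.
\bibitem[Bhattacharyya and Bickel(2015)]{BhaBic2015} S.~Bhattacharyya and P.~J. Bickel. Subsampling bootstrap of count features of networks. \emph{Ann. Statist.}, 43, 2015.
\bibitem[Bickel et~al.(2011)]{BicCheLev2011} P.~J. Bickel, A.~Chen and E.~Levina. The method of moments and degree distributions for network models. \emph{Ann. Statist.}, 39, 2011.
\bibitem[Bollob\'as et~al.(2007)]{BolJanRio2007} B.~Bollob\'as, S.~Janson and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms}, 31, 2007.
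\bibitem[Cao(2021)]{Cao2021} S.~Cao. Central limit theorems for combinatorial optimization problems on sparse Erd\H{o}s--R\'enyi graphs. \emph{Ann. Appl. Probab.}, 31, 2021.
\bibitem[Chung and Lu(2002)]{ChuLu2002} F.~Chung and L.~Lu. The average distances in random graphs with given expected degrees. \emph{Proc. Natl. Acad. Sci. USA}, 99, 2002.
\bibitem[Efron and Stein(1981)]{EfrSte1981} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 1981.
\bibitem[Fernholz and Ramachandran(2007)]{FerRam2007} D.~Fernholz and V.~Ramachandran. The diameter of sparse random graphs. \emph{Random Structures Algorithms}, 31, 2007.
\bibitem[Green and Shalizi(2022)]{GreSha2022} A.~Green and C.~R. Shalizi. Bootstrapping exchangeable random graphs. \emph{Electron. J. Stat.}, 16, 2022.
\bibitem[Janson et~al.(2000)]{JanLucRuc2000} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski. \emph{Random Graphs}. Wiley, 2000.
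\bibitem[Levin and Levina(2019)]{LevLev2019} K.~Levin and E.~Levina. Bootstrapping networks with latent space structure. arXiv:1907.10821, 2019.
\bibitem[Li and Lunde(2026)]{LiLun2026} W.~Li and R.~Lunde. Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630, 2026.
\bibitem[Lin et~al.(2020)]{LinLunSar2020} Q.~Lin, R.~Lunde and P.~Sarkar. On the theoretical properties of the network jackknife. In \emph{Proc. ICML}, 2020.
\bibitem[Lunde and Sarkar(2023)]{LunSar2023} R.~Lunde and P.~Sarkar. Subsampling sparse graphons under minimal assumptions. \emph{Biometrika}, 110, 2023.
\bibitem[Lyons et~al.(1995)]{LyoPemPer1995} R.~Lyons, R.~Pemantle and Y.~Peres. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. \emph{Ann. Probab.}, 23, 1995.
\bibitem[Ma and Sun(2026)]{MaSun2026} H.~Ma and W.~Sun. Infinite dimensional Gaussian limits for the giant component of inhomogeneous random graphs. arXiv:2611.11193, 2026.
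\bibitem[Matsushita and Otsu(2021)]{MatOts2021} Y.~Matsushita and T.~Otsu. Jackknife empirical likelihood: small bandwidth, sparse network and high-dimensional asymptotics. \emph{Biometrika}, 108, 2021.
\bibitem[Mossel et~al.(2015)]{MosNeeSly2015} E.~Mossel, J.~Neeman and A.~Sly. Reconstruction and estimation in the planted partition model. \emph{Probab. Theory Related Fields}, 162, 2015.
\bibitem[Riordan and Wormald(2010)]{RioWor2010} O.~Riordan and N.~Wormald. The diameter of sparse random graphs. \emph{Combin. Probab. Comput.}, 19, 2010.
\bibitem[Sturm and Wemheuer(2024)]{StuWem2024} A.~Sturm and M.~Wemheuer. A central limit theorem for functions on weighted sparse inhomogeneous random graphs. arXiv:2404.12740, 2024.
\bibitem[van den Esker et~al.(2008)]{EskHofHoo2008} H.~van den Esker, R.~van der Hofstad and G.~Hooghiemstra. Universality for the distance in finite variance random graphs. \emph{J. Stat. Phys.}, 133, 2008.
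\bibitem[van der Hofstad et~al.(2005)]{HofHooVan2005} R.~van der Hofstad, G.~Hooghiemstra and P.~Van Mieghem. Distances in random graphs with finite variance degrees. \emph{Random Structures Algorithms}, 27, 2005.
\bibitem[Watts and Strogatz(1998)]{WatStr1998} D.~J. Watts and S.~H. Strogatz. Collective dynamics of `small-world' networks. \emph{Nature}, 393, 1998.
\bibitem[Zhang and Xia(2022)]{ZhaXia2022} Y.~Zhang and D.~Xia. Edgeworth expansions for network moments. \emph{Ann. Statist.}, 50, 2022.
\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

Throughout, $n$ is large, and the letters $x,y$ may also denote vertices. An event is \emph{negligible} if its probability is $O(n^{-k})$ for every $k$. Quantities bounded by a power of $n$ can be ignored on such events. We generate $G$ from independent uniform variables $U_{uv}$, joining $u$ and $v$ when $U_{uv}\le P_{uv}$. The \emph{weight} of a vertex set $S$ is $\phi(S)=\sum_{u\in S}\phi(X_u)$.

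\section{Technical Results} \label{apx:tech}

Call the positions $X$ \emph{typical} if, for all $u,v$ and $1\le k\le2\ell$, the two ratios
\begin{equation*}
\frac{\sum_x\kappa(X_u,X_x)\kappa_k(X_x,X_v)}{n\,\kappa_{k+1}(X_u,X_v)}
\qquad\text{and}\qquad
\frac{\sum_x\kappa(X_u,X_x)\phi(X_x)}{n\lambda\phi(X_u)}
\end{equation*}
are within $n^{-1/3}$ of one. By Equation~\eqref{eq:mix}, each is an average of bounded terms. Hoeffding's inequality shows that $X$ is typical except with probability $Ce^{-cn^{1/4}}$. This remains true if $O(\log n)$ of the positions are fixed arbitrarily.

Let $P$ be the matrix of the $P_{uv}$, including its diagonal. For typical $X$, induction on $k$ gives
\begin{equation} \label{eq:power}
(P^k)_{uv}=(1+o(1))\frac{\kappa_k(X_u,X_v)}{n}\le\frac{C\lambda^k}{n},\qquad1\le k\le2\ell.
\end{equation}
The second ratio shows that $\sum_x\phi(X_x)^2\ge cn$. So at least $cn$ vertices have weight at least $c$. We call these vertices \emph{heavy}.

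\subsection{Counting paths}

Consider two intersecting paths in the complete graph, each with at most $2\ell$ edges. Their \emph{shape} records their lengths and which of their positions coincide. Their intersection consists of the common vertices and the common edges.

\begin{lemma} \label{lem:count}
Suppose that the union has $e$ edges and $\nu$ independent cycles. Then the intersection consists of $\nu+1$ disjoint paths, possibly single vertices. There are at most $(C\ell)^{3\nu+5}$ shapes with a given $\nu$. For each shape, the expected number of copies in $G$ in which $f\le4$ specified vertices have prescribed labels is at most
\begin{equation*}
C^{\nu+1}\lambda^en^{1-\nu-f}.
\end{equation*}
This holds both unconditionally and given typical $X$.
\end{lemma}
\begin{proof}
The number of vertices minus the number of edges is $1$ for each path and $1-\nu$ for the union. It is therefore $\nu+1$ for the intersection, which is a subgraph of a path. Each of its components is specified by a position on each path, a length and a relative direction. This bounds the number of shapes.

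Cut the union at the ends of the paths, at the ends of the common components, and at the specified vertices. This gives $O(\nu+1)$ segments, and the number of cut vertices minus the number of segments is $1-\nu$. Summing over the interior of a segment with $k$ edges gives at most $C\lambda^k/n$, by Equation~\eqref{eq:mix} or~\eqref{eq:power}. Each unprescribed cut vertex contributes a factor at most $n$.
\end{proof}

\begin{lemma} \label{lem:cumulant}
Let $H$ be a connected graph with $q$ vertices. The number of injective homomorphisms from $H$ to $G$ has variance at most $n(Cq)^q$. For fixed $H$, each of its cumulants is $O(n)$.
\end{lemma}
\begin{proof}
Vertex-disjoint families of copies are independent. The joint cumulant of several copies therefore vanishes unless their union is connected. A connected union with $i$ vertices has at least $i-1$ edges, so every product of moments in the cumulant is at most $(\kappa_+/n)^{i-1}$. There are at most $n^i$ labelings for each overlap pattern, and two copies have at most $(q+1)^q$ patterns.
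\end{proof}

\subsection{Growth of neighborhoods}

The three lemmas in this subsection hold for $G-z$ as well as for $G$, with the same proofs. They use the division of a search into a slow start and a regular phase, which is familiar from work on the diameter \citep{FerRam2007,RioWor2010}. Let $\calF_k$ be generated by $X$ and the first $k$ steps of a breadth-first search from $u$. These steps examine the pairs with an endpoint in $B_{k-1}(u)$. Put $Z_k=\phi(S_k(u))$.

\begin{lemma} \label{lem:ball}
For all $k\ge0$ and $p<\infty$, we have $\|\,|B_k(u)|\,\|_p\le C_p\lambda^k$. For typical $X$ and all $i$, we have $\E[\,|B_{i+k}(u)|\mid\calF_i]\le C\lambda^k|B_i(u)|$.
\end{lemma}
\begin{proof}
We may take $k\le\ell$, since otherwise $\lambda^k>n$, and we may take $X$ typical. Given $\calF_k$, both $Z_{k+1}$ and $|S_{k+1}(u)|$ are sums of independent variables in $[0,C]$. Their means are at most $\lambda_+Z_k$ and $CZ_k$, where $\lambda_+=(1+n^{-1/3})\lambda$. This gives the second claim. For $p\ge2$, Rosenthal's inequality gives
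\begin{equation*}
\|Z_{k+1}\|_p\le\lambda_+\|Z_k\|_p+C_p\bigl(1+\|Z_k\|_p^{1/2}\bigr),\qquad
\|\,|S_{k+1}(u)|\,\|_p\le C_p(1+\|Z_k\|_p).
\end{equation*}
Thus $1+\lambda_+^{-k}\|Z_k\|_p$ grows by a factor at most $1+C_p\lambda^{-k/2}$ at step $k$, and so it stays bounded.
\end{proof}

\begin{lemma} \label{lem:slow}
Let $2\le M\le\log^{10}n$ and $0\le t\le\log^{10}n$ be integers. Let $\tau(u)=\min\{k:|B_k(u)|\ge M^3\}$, with $\min\emptyset=\infty$. Then, for $u\ne v$,
\begin{align}
\Pr[\tau(u)>t,\ S_t(u)\ne\emptyset]&\le Ce^{-ct/\log M}, \label{eq:slow}\\
\Pr[\tau(u)+\tau(v)<\infty,\ d(u,v)>\tau(u)+\tau(v)+\ell]&\le Ce^{-c\sqrt M}. \label{eq:cross}
\end{align}
\end{lemma}
\begin{proof}
Fix typical $X$. Suppose that $S\subseteq U$ and that no pair between $S$ and $U^c$ has been examined. A vertex $x\notin U$ is adjacent to $S$ with probability at least $p_x-p_x^2$, where $p_x=\sum_{y\in S}P_{yx}\le C\phi(S)/n$. The weight of the neighbors of $S$ in $U^c$ is thus a sum of independent bounded variables with mean at least
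\begin{equation} \label{eq:expand}
\lambda\phi(S)\bigl(1-n^{-1/3}-C\phi(U)/n\bigr).
\end{equation}
Given $M_0\ge1$, put $\epsilon_i=1/(4(i+1)^2)$ and $M_{i+1}=\lambda(1-\epsilon_i)M_i$, so that $M_i\ge M_0\lambda^i/2$. Suppose that $i\le\ell$ and $\phi(U)\le n^{2/3}$. By Chernoff's bound, a set of weight at least $M_i$ has new neighbors of weight at least $M_{i+1}$, except with probability $\exp(-c\epsilon_i^2M_i)$. These probabilities sum to at most $Ce^{-cM_0}$. We call this the \emph{growth estimate}.

For $2\le y\le\log^{40}n$, let $\sigma_y(u)=\min\{k:Z_k\ge y\}$. We claim that
\begin{equation} \label{eq:sigma}
\Pr[\sigma_y(u)>t,\ S_t(u)\ne\emptyset]\le Ce^{-ct/\log y}.
\end{equation}
Condition on $\calF_k$, where $k\le t$ and $k<\sigma_y(u)$. The explored weight is at most a power of $\log n$. If $Z_k\le1$, the next sphere is empty with probability at least $c$. If $Z_k>1$, each unexplored heavy vertex joins the next sphere with probability at least $c/n$. So, for any large constant $M_0$, we have $Z_{k+1}\ge M_0$ with probability bounded below. The growth estimate then takes the weight to $y$ within $C\log y$ steps, with probability at least $1/2$. Applying this to successive blocks of $C\log y$ steps proves Equation~\eqref{eq:sigma}. Since $\phi\le C$, taking $y=CM^3$ gives Equation~\eqref{eq:slow}.

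For Equation~\eqref{eq:cross} we may assume that $M$ is large. Write $\sigma=\sigma_M$. By Equation~\eqref{eq:sigma}, except with probability $Ce^{-c\sqrt M}$, either $\sigma(u)\le M$ or $S_M(u)$ is empty. By Chernoff's bound, except with probability $Me^{-cM^2}$, each sphere up to step $\min(\sigma(u),M)$ has at most $M^2/2$ vertices. Outside these events, $\tau(u)<\infty$ implies $\sigma(u)\le\min(\tau(u),M)$. The same holds for $v$.

Now expose $B_{\sigma(u)}(u)$ and $B_{\sigma(v)}(v)$, assuming $\sigma(u),\sigma(v)\le M$. If they meet, then $d(u,v)\le\sigma(u)+\sigma(v)$. Otherwise continue the two searches, one after the other, for $\lfloor(\ell-1)/2\rfloor$ steps each. Take $M_0=M$, and at step $i\ge0$ keep only a subset of weight between $M_i$ and $M_i+C$. Let $U$ consist of the interiors of the two balls and all sets kept so far, including both initial ones. Its weight is at most $2M^2+CM\sqrt n$, so the growth estimate applies. Except with probability $Ce^{-cM}$, we obtain two disjoint sets of weight at least $cM\sqrt n$ with no examined pair between them. An edge joins them except with probability $e^{-cM^2}$. In that case $d(u,v)\le\sigma(u)+\sigma(v)+\ell$.
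\end{proof}

Call a component \emph{small} if it has fewer than $\lceil\log^4n\rceil^3$ vertices. Let $\mathcal C(u)$ be the component of $u$.

\begin{lemma} \label{lem:giant}
The following hold for every $p<\infty$ and $u\ne v$.
\begin{enumerate}[(i)]
\item Outside a negligible event, exactly one component is not small, it has at least $cn$ vertices, and no finite distance exceeds $\ell+\log^2n$.
\item $\|\,|\mathcal C(u)|\,\indic\{\mathcal C(u)\text{ is small}\}\|_p\le C_p$, and $|\calP(G)|/n^2-\zeta^2\inprob0$.
\item $\|(d(u,v)-\ell)\indic\{d(u,v)<\infty\}\|_p\le C_p$, and $\|\dbar-\ell\|_p\le C_p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation~\eqref{eq:cross} with $M=\lceil\log^4n\rceil$ shows that having two components that are not small is negligible. Start a search from $\lceil\log^2n\rceil$ heavy vertices. By Equation~\eqref{eq:expand} and Chernoff's bound, outside a negligible event its spheres grow by a factor at least $(1+\lambda_0)/2$ until the explored weight reaches $cn$. Small components account for at most a power of $\log n$ of this weight. So the remaining component has at least $cn$ vertices.

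Lemma~\ref{lem:slow}, with $M=j^4$ and $t=\lfloor j/2\rfloor$, gives
\begin{equation*}
\Pr[\ell+j<d(u,v)<\infty]\le Ce^{-cj/\log j},\qquad2\le j\le\log^2n.
\end{equation*}
This completes (i). Lemma~\ref{lem:ball} and exchangeability give $\Pr[d(u,v)\le\ell-j]\le C\lambda^{-j}$. The first bound in (iii) follows. The second follows from it by Minkowski's inequality and (i).

By (i), exchangeability and Equation~\eqref{eq:cross}, for $M\le\log^4n$ the probability that $\mathcal C(u)$ is small and has at least $M^3$ vertices is at most $Ce^{-c\sqrt M}$, up to a negligible term. This gives the moment bound in (ii). Letting $n\to\infty$ for a fixed model shows that the same bound holds for the probability that the branching process is finite and has at least $M^3$ individuals. For fixed $M$, the local coupling at two vertices shows that the fraction of vertices with $|\mathcal C(u)|\ge M^3$ is within $o_P(1)$ of the corresponding branching probability. Letting $M\to\infty$, the largest component has $(\zeta+o_P(1))n$ vertices. This completes (ii), and it also shows that $\zeta\ge c$.
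\end{proof}

\section{Proof of Theorem~\ref{thm:influence}} \label{apx:influence}

Fix $z$. Let $G_0=G-z$, let $d_0$ be the distance in $G_0$, and put $L=\lceil\ell\rceil$. Define
\begin{equation*}
Y_m=\#\{(u,v)\in\calP(G_0):d(u,v)\le m<d_0(u,v)\}.
\end{equation*}
Call the pairs in $\calP(G)\setminus\calP(G_0)$ \emph{new}. By the definition of $\dbar$,
\begin{equation} \label{eq:decomp}
|\calP(G)|\bigl(\dbar(G)-\dbar(G_0)\bigr)=-\sum_{m\ge0}Y_m+\sum_{(u,v)\text{ new}}\bigl(d(u,v)-\dbar(G_0)\bigr).
\end{equation}
The neighbors of $z$ belong to the set $\{a:U_{za}\le\kappa_+/n\}$. This set is independent of $G_0$, and its size has bounded moments. By Minkowski's inequality, $L^p$ bounds for fixed vertices of $G_0$ therefore extend to sums over neighbors of $z$, or pairs of neighbors, at the cost of a factor $C_p$.

\begin{lemma} \label{lem:new}
The number of new pairs and the last sum in Equation~\eqref{eq:decomp} both have $L^p$ norm at most $C_pn$.
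\end{lemma}
\begin{proof}
Let $D$ consist of $z$ and the small components of $G_0$ adjacent to $z$. By Lemma~\ref{lem:giant}, $|D|$ has bounded moments, and outside a negligible event every new pair has a vertex in $D$. There are then at most $2n|D|$ new pairs. For $u\in D$ and $v$ connected to $z$,
\begin{equation*}
|d(u,v)-\dbar(G_0)|\le|D|+|d(z,v)-\ell|+|\dbar(G_0)-\ell|.
\end{equation*}
Now apply Lemma~\ref{lem:giant}(iii) and H\"older's inequality.
\end{proof}

\subsection{Pairs at atypical distances}

We will use the interpolation inequality
\begin{equation} \label{eq:interp}
\|Y\|_p\le\|Y\|_1^{\alpha}\,\|Y\|_{2p}^{1-\alpha},\qquad\alpha=1/(2p-1).
\end{equation}

\begin{lemma} \label{lem:tail}
For $-L\le j\le\log^2n$ and $p<\infty$, we have $\|Y_{L+j}\|_p\le C_pe^{-c_p\sqrt{|j|}}\,n\ell$.
\end{lemma}
\begin{proof}
All balls in this proof are in $G_0$. Put $m=L+j$. A shortest path in $G$ for a pair counted by $Y_m$ passes through two neighbors of $z$. It therefore suffices to prove the bound, for fixed $a\ne b$, for
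\begin{equation*}
Y(a,b)=\#\{(u,v):d_0(u,a)+d_0(b,v)\le m<d_0(u,v)<\infty\}.
\end{equation*}
By Lemma~\ref{lem:ball},
\begin{equation} \label{eq:crude}
\|Y(a,b)\|_p\le\Bigl\|\sum_{k=0}^m|B_k(a)|\,|B_{m-k}(b)|\Bigr\|_p\le C_p(m+1)\lambda^m.
\end{equation}
This is enough when $j\le3$. For $j\ge4$, define $\tau$ as in Lemma~\ref{lem:slow} with $M=j^4$, and put $\bar\tau=\min(\tau,j)$. We split the pairs into two groups.

\emph{Pairs with $\bar\tau(u)+\bar\tau(v)<j$.}
These satisfy the event in Equation~\eqref{eq:cross}, which we call $E_{uv}$. To bound their expected number, average over $(a,b)$ and use exchangeability to fix $(u,v)$ instead. This gives at most
\begin{equation*}
\E\Bigl[\indic\{E_{uv}\}\sum_{k=0}^m|B_k(u)|\,|B_{m-k}(v)|\Bigr]\le Ce^{-cj^2}(m+1)\lambda^m,
\end{equation*}
by the Cauchy--Schwarz inequality. By Equations~\eqref{eq:interp} and~\eqref{eq:crude}, the $L^p$ norm of their number is at most $C_pe^{-c_pj^2}j\lambda^jn\ell$, which suffices.

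\emph{Pairs with $\bar\tau(u)+\bar\tau(v)\ge j$.}
Put $t=\lfloor j/2\rfloor-1$. Call $u$ \emph{slow} if $\tau(u)>t$ and $S_t(u)\ne\emptyset$. In each pair of this group at least one vertex is slow, and
\begin{equation*}
\bigl(d_0(u,a)-\bar\tau(u)\bigr)+\bigl(d_0(b,v)-\bar\tau(v)\bigr)\le L.
\end{equation*}
For $0\le k<L$, let $Q_k(a)$ count the vertices $u$ with $d_0(u,a)\le\bar\tau(u)+k$. Let $Q_L(a)$ count all vertices. Let $Q_k^*(a)$ count the slow vertices among those counted by $Q_k(a)$. Assign to each pair the value $k$ of $d_0(u,a)-\bar\tau(u)$ truncated to $[0,L]$. This shows that the size of the group is at most
\begin{equation} \label{eq:slowsum}
\sum_{k=0}^L\bigl(Q_k^*(a)Q_{L-k}(b)+Q_k(a)Q_{L-k}^*(b)\bigr).
\end{equation}

We claim that in every graph, for $k<L$,
\begin{equation} \label{eq:reverse}
Q_k(a)\le M^{3(1+\log_2j)}\,|B_{k+2}(a)|.
\end{equation}
Say that one can \emph{jump} from $y$ to any vertex at distance less than $\tau(y)$ from $y$, including $y$ itself. There are fewer than $M^3$ jumps from each vertex. Let $u$ be counted by $Q_k(a)$, and choose $x\in B_k(a)$ with $i=d_0(u,x)\le\bar\tau(u)$. If $i\ge3$, put $i'=\lfloor i/2\rfloor+1$, and let $u'$ be the vertex at distance $i'$ from $x$ on a shortest path from $x$ to $u$. Then $B_{i'-1}(u')\subseteq B_{i-1}(u)$, so $i'\le\tau(u')$. Also $d_0(u',u)=i-i'<i'$, so one can jump from $u'$ to $u$. Since $i'-2\le(i-2)/2$, at most $1+\log_2j$ repetitions bring us to $B_2(x)$. Thus $u$ is reached from $B_{k+2}(a)$ in that many jumps, which proves Equation~\eqref{eq:reverse}. By Lemma~\ref{lem:ball},
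\begin{equation*}
\|Q_k(a)\|_p\le C_pe^{C\log^2j}\lambda^k,\qquad0\le k\le L.
\end{equation*}

Next, exchangeability gives $\E Q_k^*(a)=\E[\indic\{u\text{ slow}\}|B_{\bar\tau(u)+k}(u)|]$ for $k<L$. Slowness is $\calF_t$-measurable. If $u$ is slow, then $\bar\tau(u)=i+1$ for some $i$ with $t\le i<j$ and $|B_i(u)|<M^3$. Sum over $i$, condition on $\calF_i$, and apply Lemma~\ref{lem:ball} and Equation~\eqref{eq:slow}. This gives
\begin{equation*}
\E Q_k^*(a)\le CjM^3e^{-cj/\log j}\lambda^k.
\end{equation*}
The same bound holds for $k=L$, since $\lambda^L\ge n$. By Equation~\eqref{eq:interp} and H\"older's inequality, each term of the sum~\eqref{eq:slowsum} has $L^p$ norm at most $C_p\exp(C\log^2j-c_pj/\log j)\,n$. Summing over $k$ completes the proof.
\end{proof}

\subsection{Pairs at typical distances}

For $k,k'\ge0$ with $1\le k+k'\le2\ell$, let $\pi_{k,k'}$ be $\mu^{-2}\lambda^{-k-k'}$ times the number of paths in $G$ having $k$ edges before $z$ and $k'$ edges after it. Put
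\begin{equation*}
\Xi_r=\frac1r\sum_{k=0}^r\pi_{k,r-k}=n\bigl(g_r(G)-g_r(G_0)\bigr).
\end{equation*}

\begin{lemma} \label{lem:pi}
We have $\|\pi_{k,k'}\|_2\le C$ and $\|\pi_{k,k'}-\pi_{l,l'}\|_2\le Ce^{-cq}+o(1)$, where $q=\min(k,k',l,l')$. Moreover $\E\Xi_r=1+\obar(1)$, and $\limsup_n\|\Xi_r\|_p\le C_p$ for all $r$.
\end{lemma}
\begin{proof}
Expand $\E\pi_{k,k'}\pi_{l,l'}$ over shapes, and apply Lemma~\ref{lem:count} with $z$ prescribed. Shapes with a cycle contribute $o(1)$. In every other shape, the intersection is one path through $z$, say with $t$ edges. There are at most $2(t+1)$ such shapes, and each contributes at most $C\lambda^{-t}$. This gives the first bound.

Suppose that $q\ge2$ and $t\le q/2$. There is then exactly one shape if $t=0$, and there are exactly $2(t+1)$ otherwise. Each has two legs of length at least $q/2$ at either end of the common path. By Equation~\eqref{eq:mix}, integrating out a leg with $i$ edges gives $\lambda^i\mu\phi\,(1+O(e^{-ci}))$. Each such shape thus contributes $I_t(1+O(e^{-cq})+o(1))$. It follows that
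\begin{equation*}
\E\pi_{k,k'}\pi_{l,l'}=I_0+2\sum_{t\ge1}(t+1)I_t+O(e^{-cq})+o(1).
\end{equation*}
The main term does not depend on the indices, so the second bound follows.

The value of $\E\Xi_r$ follows from Equation~\eqref{eq:mix} in the same way. For fixed $r$, all moments of $\Xi_r$ are bounded in $n$, and with probability $1-o(1)$ the ball $B_r(z)$ is a tree. In that case $\pi_{k,r-k}\le C\lambda^{-r}|B_k(z)|\,|B_{r-k}(z)|$, and Lemma~\ref{lem:ball} gives the last claim.
\end{proof}

For the next two lemmas, fix $j_0$ and suppose that $|m-L|\le j_0$. Constants may depend on $j_0$. Put $s=\lceil\sqrt\ell\,\rceil$. Call a path $\gamma$ in the complete graph \emph{admissible} if it has at most $m$ edges and passes through $z$ at least $s$ steps from each end. Let $J_\gamma$ indicate that its ends have $d_0>m$. Call two admissible paths a \emph{regular pair} if their union is a tree and they share at most $s/2$ edges. Finally, put
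\begin{equation*}
p_m=\mu^{-2}\,\E\bigl[WW'e^{-\theta_mWW'}\bigr]\in[0,1],\qquad\text{so that}\quad h_m=\mu^2\theta_mp_m.
\end{equation*}

\begin{lemma} \label{lem:palm}
Uniformly over regular pairs $(\gamma,\gamma')$,
\begin{equation*}
\E\bigl[(J_\gamma-p_m)(J_{\gamma'}-p_m)\bigm|\gamma\cup\gamma'\subseteq G\bigr]=o(1).
\end{equation*}
\end{lemma}
\begin{proof}
Let $H=\gamma\cup\gamma'$, and condition on $H\subseteq G$. The positions on $H$ then have density proportional to the product of $\kappa$ over the edges of $H$. The other positions, and the other pairs given the positions, keep their original laws. In particular, $X$ is typical with probability $1-o(1)$. Let $u,v$ be the ends of $\gamma$ and $u',v'$ those of $\gamma'$. Each is the tip of a separate leg of $H$ with at least $s/2$ edges.

\emph{Neighborhoods of the ends.}
Fix $R$. Let $\xi_0,\dots,\xi_R$ be the first positions along a leg, starting at its tip. By Equation~\eqref{eq:mix}, up to $o(1)$ in total variation these vectors are independent for the four legs, each with density
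\begin{equation*}
\mu^{-1}\lambda^{-R}\,\kappa(\xi_0,\xi_1)\cdots\kappa(\xi_{R-1},\xi_R)\,\phi(\xi_R)
\end{equation*}
with respect to $F^{\otimes(R+1)}$. Run a search of depth $R$ from each tip. With probability $1-o(1)$, the four searches give disjoint trees, with at most $\log n$ vertices each, that meet $H$ only along these initial segments. As in the local coupling, each tree is its segment with independent branching processes attached. By the Mecke formula for Poisson processes, this is the law of the first $R$ generations biased by $W_R/\mu$. This is the spine construction of \citet{LyoPemPer1995}.

Condition also on $X$ and on the four searches. Write $S_u,S_v,S_{u'},S_{v'}$ for the spheres of radius $R$. Put $W_R(u)=\lambda^{-R}\phi(S_u)$, and similarly for the other tips. Let $K$ be one plus $\lambda^{-R}$ times the total size of the four spheres. Under the limiting law, $\E K\le C$ for all $R$.

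Let $\Lambda$ count the paths in $G$ from $S_u$ to $S_v$, with at most $m-2R$ edges, whose interiors avoid $H$ and the four balls. Define $\Lambda'$ in the same way for $u',v'$. These paths use only unexamined pairs.

\emph{Reduction to $\Lambda$ and $\Lambda'$.}
Clearly $\Lambda\ge1$ implies $J_\gamma=0$. For the converse, let $H^+$ be the forest formed by $H-z$ and the four search trees, with distance $d^+$. A path in $G_0$ from $u$ to $v$ consists of stretches in $H^+$ and of excursions. The excursions use unexamined pairs and have no interior vertex in $H^+$. There is at least one excursion, because $z$ separates $u$ from $v$ in $H$.

Stretches in $H^+$ are determined by their ends, and $H^+$ has $O(\ell)$ vertices. By Equation~\eqref{eq:power}, the expected number of such paths with at most $m$ edges and $i$ excursions is at most $\lambda^m(C\ell^3/n)^i$. The sum over $i\ge2$ is $o(1)$. Paths with a single excursion, from $x$ to $y$, have expected number at most $C\lambda^{-d^+(u,x)-d^+(v,y)}$. If $x\in S_u$ and $y\in S_v$, the excursion is counted by $\Lambda$. Otherwise $d^+(u,x)>R$ or $d^+(v,y)>R$. The tree $H$ has at most three vertices at each distance from a tip, and the other balls are at distance at least $s/2$. Hence these remaining terms sum to at most $CK\lambda^{-R}+o(1)$. We conclude that $J_\gamma=\indic\{\Lambda=0\}$ except with probability $CK\lambda^{-R}+o(1)$, and likewise for $\gamma'$.

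\emph{Poisson approximation.}
Consider walks with $k\le m$ edges between two given vertices. By Equation~\eqref{eq:power}, those that repeat a vertex, or visit a given set of $O(\ell)$ vertices, contribute $O(\ell^2\lambda^k/n^2)$ to $P^k$. Equations~\eqref{eq:mix} and~\eqref{eq:power} then show that the conditional mean of $\Lambda$ is
\begin{equation*}
\theta_mW_R(u)W_R(v)+K^2o(1),
\end{equation*}
and similarly for $\Lambda'$.

Let $\delta$ be the conditional expected number of pairs of distinct paths, counted by $\Lambda+\Lambda'$, that share an edge. Apply Lemma~\ref{lem:count}, prescribing their $f\in\{2,3,4\}$ distinct ends in at most $(K\lambda^R)^f$ ways. The union has at most $2m-4R$ edges, so shapes with $f+\nu\ge4$ contribute $o(1)$. Two cases remain. If $f=3$ and $\nu=0$, the paths share one initial or final segment. If $f=2$ and $\nu=1$, they share one initial and one final segment. In both cases, the sum of $\lambda^e$ over the lengths of the paths and of the shared segments is geometric, and it is at most $C\lambda^{2m-4R}$. Hence $\delta\le CK^3\lambda^{-R}+o(1)$.

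We now use the inequalities of Harris and Janson \citep[Section 2.2]{JanLucRuc2000}. For a count $Y$ of prescribed edge sets in a graph with independent edges, they state that
\begin{equation*}
e^{-\E Y/(1-\epsilon)}\le\Pr[Y=0]\le e^{-\E Y+\delta}.
\end{equation*}
Here $\epsilon$ bounds the probability of each set, and $\delta$ bounds the expected number of overlapping pairs of distinct sets present. We apply this to $\Lambda$, $\Lambda'$ and $\Lambda+\Lambda'$, with $\epsilon=\kappa_+/n$. Then we average over the four independent biased trees. The expectations of $J_\gamma$, $J_{\gamma'}$ and $J_\gamma J_{\gamma'}$ given $H\subseteq G$ are thus $p_{m,R}$, $p_{m,R}$ and $p_{m,R}^2$, where
\begin{equation*}
p_{m,R}=\mu^{-2}\,\E\bigl[W_RW_R'e^{-\theta_mW_RW_R'}\bigr],
\end{equation*}
up to errors that vanish as $n\to\infty$ and then $R\to\infty$. Finally, $|p_{m,R}-p_m|\le C\lambda^{-R/2}$.
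\end{proof}

\begin{lemma} \label{lem:window}
For $|m-L|\le j_0$, we have $\|Y_m/(n\ell)-h_m\Xi_r\|_1=\obar(1)$.
\end{lemma}
\begin{proof}
Let $\Pi$ be the set of admissible paths in $G$. Then $|\Pi|=\mu^2\sum\lambda^{k+k'}\pi_{k,k'}$, where the sum is over $k,k'\ge s$ with $k+k'\le m$. Over this range, $\sum\lambda^{k+k'}=(1+o(1))n\ell\theta_m$. Lemma~\ref{lem:pi} gives
\begin{equation} \label{eq:Pi}
\bigl\|\,|\Pi|/(n\ell)-\mu^2\theta_m\Xi_r\bigr\|_2=\obar(1).
\end{equation}
The proof of that lemma also shows that $\E|\Pi|^2=O(n^2\ell^2)$, and that pairs which are not regular contribute $o(n^2\ell^2)$ to it. Put $Y'=\sum_{\gamma\in\Pi}J_\gamma$. Expanding the square and applying Lemma~\ref{lem:palm} gives
\begin{equation} \label{eq:Yprime}
\bigl\|Y'-p_m|\Pi|\bigr\|_2=o(n\ell).
\end{equation}

The difference $|Y_m-Y'|$ is at most the sum of three counts. The first counts paths through $z$ with at most $m$ edges that are not admissible. Its mean is $O(sn)$. The second counts new pairs, and its mean is $O(n)$ by Lemma~\ref{lem:new}. The third counts pairs of distinct paths in $\Pi$ with the same ends. Such a pair has $\nu\ge1$. If $\nu=1$, then $z$ lies in the same component of the intersection as one of the ends, so the union has at most $2m-s$ edges. By Lemma~\ref{lem:count}, the third count has mean at most $\ell^C(\lambda^{2m-s}/n+\lambda^{2m}/n^2)=o(n)$. Thus $\E|Y_m-Y'|=o(n\ell)$. Combining this with Equations~\eqref{eq:Pi} and~\eqref{eq:Yprime} proves the lemma.
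\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:influence}]
Fix a model and a real $x$. Let $n\to\infty$ along a sequence for which there are integers $m$ with $m-\ell\to x$. Taking expectations in Lemma~\ref{lem:window} and using Lemma~\ref{lem:tail} gives
\begin{equation} \label{eq:htail}
\E h\Bigl(\frac{\lambda^{x+1}}{\lambda-1}WW'\Bigr)\le Ce^{-c\sqrt{|x|}},
\end{equation}
with constants that are uniform over $\calK$.

By Lemma~\ref{lem:giant}(i), all $Y_m$ with $m>L+\log^2n$ vanish outside a negligible event. Apply Lemma~\ref{lem:window} to $|m-L|\le j_0$. Apply Lemma~\ref{lem:tail} and Equation~\eqref{eq:htail} to the other values of $m$, and let $j_0\to\infty$. We obtain
\begin{equation*}
\Bigl\|\frac1{n\ell}\sum_mY_m-\zeta^2\beta_n\Xi_r\Bigr\|_1=\obar(1).
\end{equation*}
By Lemma~\ref{lem:giant}, $n^2/|\calP(G)|$ is bounded outside a negligible event and equals $\zeta^{-2}+o_P(1)$. Equation~\eqref{eq:decomp} and Lemma~\ref{lem:new} now show that
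\begin{equation*}
\frac n\ell\bigl(\calR_r(G)-\calR_r(G_0)\bigr)=\frac n\ell\bigl(\dbar(G)-\dbar(G_0)\bigr)+\beta_n\Xi_r
\end{equation*}
is $\obar(1)$ in $L^1$. By Lemmas~\ref{lem:new}, \ref{lem:tail} and~\ref{lem:pi}, the upper limit in $n$ of its $L^{2p}$ norm is bounded uniformly in $r$. Equation~\eqref{eq:interp} gives the first assertion.

For the second, we use the vertex form of the Efron--Stein inequality, as in \citet{LinLunSar2020} and \citet{LiLun2026}. Let $\E_z$ integrate out $X_z$ and all the $U_{zu}$. Every nonconstant term in the Hoeffding decomposition of $\calR_r(G)$ is annihilated by some $\E_z$. Since $\calR_r(G-z)$ does not involve these variables,
\begin{equation*}
\Var\calR_r(G)\le\sum_z\|\calR_r(G)-\E_z\calR_r(G)\|_2^2\le n\|\calR_r(G)-\calR_r(G_0)\|_2^2=\obar(1)\frac{\ell^2}n. \qedhere
\end{equation*}
\end{proof}

\section{Proof of Theorems~\ref{thm:clt} and~\ref{thm:jack}} \label{apx:clt}

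Fix $r$. Let $\Sigma_t$ count ordered pairs of $r$-edge paths in $G$ whose intersection is a single path with $t$ edges. There are $(r+1)^2$ such shapes for $t=0$, and $2(r+1-t)^2$ for $1\le t\le r$. Each has expected count at most $Cn\lambda^{2r-t}$. For fixed $t$ and large $r$, all but a vanishing fraction of the shapes have four legs of length at least $\sqrt r$. By Equation~\eqref{eq:mix}, each of these has expected count $(1+\obar(1))n\mu^4\lambda^{2r}I_t$. With $b_r=nr^2\mu^4\lambda^{2r}$, we therefore have $\E\Sigma_t\le C\lambda^{-t}b_r$ and
\begin{equation} \label{eq:Sigma}
\frac{\E\Sigma_0}{b_r}=I_0+\obar(1),\qquad
\frac{\E\Sigma_t}{b_r}=2I_t+\obar(1)\quad(t\ge1),\qquad
\frac{(r+1)^2(\E N_r)^2}{nb_r}=1+\obar(1).
\end{equation}
All other intersecting pairs contain a cycle, and their expected number is $O(1)$ for fixed $r$.

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Vertex-disjoint paths occur independently. Two uniformly chosen sets of $r+1$ vertices meet with probability $(1+o(1))(r+1)^2/n$. Hence
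\begin{equation*}
\Var N_r=\sum_t\E\Sigma_t-\frac{(r+1)^2(\E N_r)^2}{n}+o(n).
\end{equation*}
By Equation~\eqref{eq:Sigma}, $n\Var g_r=b_r^{-1}\Var N_r=\eta+\obar(1)$. By Lemma~\ref{lem:cumulant}, for fixed $r$ all cumulants of $\sqrt n(g_r-\E g_r)$ of order at least three tend to zero. So this variable is asymptotically normal. Theorem~\ref{thm:influence} gives
\begin{equation*}
\Bigl\|\frac{\dbar-\E\dbar}{\sigma_n}+\sqrt{\frac n\eta}\,(g_r-\E g_r)\Bigr\|_2=\obar(1).
\end{equation*}
Letting $n\to\infty$ and then $r\to\infty$ proves both claims.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jack}]
Write $\Delta(G)=\calR_r(G)-\calR_r(G-z)$. By Theorem~\ref{thm:influence},
\begin{equation*}
\E\Vv(\calR_r)\le n\E\Delta(G)^2=\obar(1)\sigma_n^2.
\end{equation*}
For an edge $e$ at $z$, we have $\calR_r(G)-\calR_r(G-e)=\Delta(G)-\Delta(G-e)$. Since $P_{zu}/(1-P_{zu})\le2\kappa_+/n$, conditioning on $X$ gives
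\begin{equation*}
\E\sum_{e\in G:\,z\in e}\Delta(G-e)^2\le2\kappa_+\E\Delta(G)^2.
\end{equation*}
It follows that
\begin{equation*}
\E\Ve(\calR_r)\le n\,\E\bigl[(\deg z+2\kappa_+)\Delta(G)^2\bigr]\le Cn\|\Delta(G)\|_4^2=\obar(1)\sigma_n^2.
\end{equation*}
The square roots of $\Vv(f)$ and $\Ve(f)$ are seminorms in $f$. We may therefore replace $\dbar$ by $-\beta_n\ell g_r$ in both, provided that we let $r\to\infty$ at the end.

Deleting a vertex or an edge lowers $N_r$ by the number of paths through it. Thus
\begin{equation*}
\Vv(N_r)=\sum_t(t+1)\Sigma_t-\frac{(r+1)^2N_r^2}{n}+O_P(1),\qquad
\Ve(N_r)=\sum_tt\,\Sigma_t+O_P(1).
\end{equation*}
By Lemma~\ref{lem:cumulant}, $N_r$ and each $\Sigma_t$ are within $O_P(\sqrt n)$ of their means. By Equation~\eqref{eq:Sigma}, $n\Vv(g_r)$ and $n\Ve(g_r)$ are therefore within $\obar(1)+o_P(1)$ of $\eta+\eta'$ and $\eta'$, respectively. This proves the two expansions. The remaining claims follow from Theorem~\ref{thm:clt} and Slutsky's theorem.
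\end{proof}

\section{Proof of Theorem~\ref{thm:boot}} \label{apx:boot}

\begin{proof}
Let $q=\lfloor\sqrt{\log n}\rfloor$. There are at most $4^q$ trees with at most $q$ vertices. For each of them, $\hat t(H)$ has bias at most $q^2C^q/n$. By Lemma~\ref{lem:cumulant}, its variance is at most $(Cq)^q/n=n^{-1+o(1)}$. By Chebyshev's inequality, with probability $1-o(1)$ all these estimates are within $n^{-1/3}/2$ of the true densities.

The vectors of these densities, over all models in $\calK$, form a bounded subset of a finite-dimensional space. Choose finitely many models in $\calK$ whose vectors form an $n^{-1}$-net of this set in the maximum norm. The one closest to $\hat t$ fits $G$ with probability $1-o(1)$. This proves the first claim.

Theorem~\ref{thm:clt} is uniform over $\calK$, so it applies to $G^*$ given $G$. It therefore suffices to prove the following. If two sequences of models in $\calK$ have tree densities within $2n^{-1/3}$ of each other, for all trees with at most $q$ vertices, then the ratio of their values of $\sigma_n$ tends to one.

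By Equation~\eqref{eq:mix}, the path with $k$ edges has density $\mu^2\lambda^k(1+O(e^{-ck}))$. Taking $k=q-2$ and $k=q-1$ shows that the two values of $\lambda$ differ by $O(e^{-cq})=o(1/\log n)$, and that the two values of $\mu$ differ by $o(1)$. Hence the two values of $\ell$ differ by $o(1)$, and for $m=\ell+O(1)$ the ratio of the two values of $\theta_m$ tends to one.

Next, attach two legs of length $k$ to each end of a path with $t$ edges. This tree has density $\mu^4\lambda^{4k+2t}I_t(1+O(e^{-ck}))$. So the two values of each $I_t$ differ by $o(1)$. Since $I_t\le C\lambda^{-t}$, the same is true of $\eta$.

It remains to compare the values of $\beta_n$. Let $D_k$ be the size of generation $k$ of the branching process. Given generation $k$, the variable $D_{2k}$ has mean $\mu\lambda^{2k}W_k(1+O(e^{-ck}))$ and variance at most $C\lambda^{2k}D_k$. Thus $D_{2k}/(\mu\lambda^{2k})\to W$ in $L^2$, uniformly over $\calK$. Each moment of $D_k$ is a finite sum of tree densities, indexed by the genealogies of the chosen individuals. For fixed $k$, the exponential moments of $D_k$ are uniformly bounded, by comparison with the constant kernel $\kappa_+$. By the method of moments, the two laws of $D_k$, and then the two laws of $W$, have the same weak limits along subsequences.

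It follows that the two versions of $\theta\mapsto\E h(\theta WW')$ differ by $o(1)$, uniformly on compact subsets of $(0,\infty)$. Now
\begin{equation*}
\zeta^2\beta_n=\sum_m\E h(\theta_mWW'),\qquad\zeta^2=\int_0^\infty\E h(\theta WW')\frac{d\theta}{\theta},
\end{equation*}
and Equation~\eqref{eq:htail} bounds the tails of both expressions uniformly. Since $\zeta\ge c$, the two values of $\beta_n$ differ by $o(1)$. This completes the proof.
\end{proof}

\end{document}
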